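# On the Cost of Curbing Benchmark Hacking in ML Contests: Sharp Thresholds and Optimal Prizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the machine learning contest of Qiu, Xu and Yu (2025), contestants divide their effort between exploration and exploitation, and those whose private type is below a threshold hack the benchmark. We determine how far prizes can lower this threshold. For a class of performance distributions that includes the normal, exponential and Gumbel families, a two-variable optimization problem gives the budget per player needed to reach any given threshold. No contest of any size reaches it for less. Large contests attain the bound by paying equal prizes to a fixed fraction of the players and, under a tail condition, in essentially no other way. Under the same condition, skewed rewards do poorly. In a large winner-take-all contest, hacking stays near its maximum unless the prize is exponential in the number of players. Moreover, widening prize gaps can strictly increase hacking, contrary to an earlier claim.

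**Keywords—** contests, benchmark hacking, prize design, total positivity

## 1 Introduction

The host of a machine learning (ML) contest wants new methods, but she can only reward scores. A contestant can raise his score by *exploring*, which produces methods that generalize, or by *exploiting*, which tunes standard tools to the benchmark. Qiu, Xu and Yu (2025), henceforth QXY, model this choice. They say that a contestant *hacks* if competition makes him exploit more without making him explore more. Their main result (Proposition 4 and Corollary 2) is that hacking is confined to the types below a threshold $\theta^*$. They locate it only through the bound $\theta^*\le\theta^\dagger$, where $\theta^\dagger$ is the type at which exploration begins without prizes. They also argue that more skewed prizes lower the threshold, and they leave the optimal reward structure open.

This paper finds the lowest threshold that a budget can buy, and the prizes that buy it. For each target $\theta<\theta^\dagger$ we define a number $B(\theta)$ by a two-variable problem with no strategic interaction. Any contest with $I$ players and threshold at most $\theta$ costs more than $I\cdot B(\theta)$. As $I$ grows, equal prizes for a fixed top fraction reach the target at this cost per player, in every symmetric equilibrium. Under a tail condition, every asymptotically optimal prize profile has this form (Proposition 3). Neither the stakes nor the noise is required to be small.

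The difficulty is that, with both noise and private types, the equilibrium has no closed form and payoffs need not be concave. Our main tool is a replacement result (Proposition 2). Any increasing reward schedule can be replaced by one pass/fail bonus that preserves the choice of a given exploring type, while every type works weakly less and is paid less.

We then turn to skewed prizes. A contest with $o(I)$ prizes of subexponential size has a threshold tending to $\theta^\dagger$, the worst possible value (Proposition 4). Scaling up all prizes can strictly raise the threshold (Proposition 5). The latter result disproves Proposition 3 and parts 2 and 3 of Corollary 3 in QXY.

### 1.1 Literature Review

A revision of QXY (Qiu, Yu and Xu, 2026) adds a parameter for AI capability. It keeps the threshold result and the advice to skew prizes. Our statement numbers refer to the 2025 draft.

The closest design result is Theorem 4 of Elkind, Ghosh and Goldberg (2021). In the noiseless contest of Moldovanu and Sela (2001) with linear costs, they show that equal top prizes maximize the number of players whose output reaches a target. Their result holds for every number of players. Its proof uses the linearity of equilibrium output in the prizes, which fails here. Bayraktar and Zhang (2021, Theorem 5.2) show that a two-level reward maximizes a performance quantile in a mean field tournament with identical players. Drugov and Ryvkin (2020) also study identical players, and find winner-take-all optimal when the noise has an increasing hazard rate. We treat noise and private types together.

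Approximating a large contest by a single-agent problem follows Olszewski and Siegel (2016). Noisy contests with a continuum of players and a market-clearing standard appear in Morgan, Tumlinson and Várdy (2018). That competition can discourage effort is known from their work and from Fang, Noe and Strack (2020).

Bonus contracts are known to be optimal, under suitable conditions, for one risk-neutral agent with limited liability (Kim, 1997; Oyer, 2000). Jewitt (1988) uses total positivity (Karlin, 1968) to justify the first-order approach. We use total positivity, together with Pratt's (1964) comparison of certainty equivalents, to control the global choices and payments of all types at once.

## 2 Model

**Machine learning contest.** There are $I\ge2$ players. Their private types are drawn independently from an atomless distribution $F$ with support $\Theta=[\underline\theta,\bar\theta]$. A player of type $\theta$ chooses exploratory effort $a\ge0$ and exploitative effort $b\ge0$. His model has fitness
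$$\mu=\nu(a,\theta)+\xi(b),$$
and its performance is an independent random draw with mean $\mu$.

The player with the $k$th best performance receives $R_k$, where $R_1\ge\dots\ge R_I\ge0$ and $R_1>R_I$. A player's expected payoff is his expected prize plus $\mu-c(a+b)$. We allow mixed strategies in Bayesian Nash equilibrium and, without loss, require every type to best respond.

**Assumption 1** (Technology)**.**

1. *$\nu$ is twice continuously differentiable and concave in $a$, with $\nu(0,\theta)=0$, $\nu_a>0$ and $\nu_{a\theta}>0$.*
2. *$\xi$ and $c$ are increasing, continuously differentiable and zero at zero. $\xi$ is strictly concave with $\xi'(\infty)=0$, and $c$ is strictly convex with $c'(\infty)=\infty$. Every type can reach every fitness.*
3. *$\xi'(0)>c'(0)$. If $b_0$ solves $\xi'(b_0)=c'(b_0)$, then $\nu_a(0,\theta^\dagger)=\xi'(b_0)$ for some $\theta^\dagger\in(\underline\theta,\bar\theta)$.*

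Relative to QXY, we add strict curvature, the growth conditions, and an interior $\theta^\dagger$ (their $\theta_1^\dagger$). We also strengthen their stochastic dominance assumption.

**Assumption 2** (Total positivity)**.** *A strictly increasing transformation of performance, called the score, equals $\varphi(\mu)+\varepsilon$. The function $\varphi$ is concave, continuously differentiable and unbounded above on $(0,\infty)$, with $\varphi'>0$. The noise $\varepsilon$ has a fixed, positive, strictly log-concave density $h$ on $\mathbb R$, and*
$$\det[h(s_i-x_j)]_{i,j=1}^3>0\qquad\text{whenever } s_1<s_2<s_3,\quad x_1<x_2<x_3.\tag{1}$$

All three families named by QXY qualify. For normal and Gumbel performance, take $\varphi(\mu)=\mu$. For exponential performance, take logarithms, so that $\varphi=\log$ and $h(z)=\exp(z-e^z)$. In each case $h(s-x)=A_1(s)A_2(x)e^{p(s)q(x)}$, with $A_1,A_2>0$ and $p,q$ strictly increasing. Then (1) follows from the classical fact that $\det[e^{p_iq_j}]>0$ for strictly increasing $(p_i)$ and $(q_j)$ (Karlin, 1968).

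Write $S(z)=\Pr[\varepsilon>z]$. By log-concavity, the hazard rate $\lambda=h/S$ increases to a limit $\lambda_\infty\in(0,\infty]$. Assumptions 1 and 2 hold throughout.

## 3 The Baseline and the Hacking Threshold

**The baseline.** Let $C(\mu,\theta)$ be the least cost of fitness $\mu$. Without prizes, type $\theta$ chooses the fitness $\mu^\dagger(\theta)$ that maximizes $\mu-C(\mu,\theta)$, using efforts $(a^\dagger(\theta),b^\dagger(\theta))$. As in QXY, efforts $(a,b)$ constitute *benchmark hacking* if $a\le a^\dagger(\theta)$ and $b>b^\dagger(\theta)$.

We call $x=\varphi(\mu)$ the player's *level*. Put $x^\dagger(\theta)=\varphi(\mu^\dagger(\theta))$ and $x_0=\varphi(\xi(b_0))$. Levels below $x_0$ are strictly dominated, so we restrict choices to $x\ge x_0$. The *net cost* of level $x$ is the baseline payoff that it gives up:
$$K(x,\theta)=\big[\mu^\dagger(\theta)-C(\mu^\dagger(\theta),\theta)\big]-\big[\mu-C(\mu,\theta)\big],\qquad \mu=\varphi^{-1}(x).$$
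Let $m(\theta)$ be the largest fitness that type $\theta$ produces at least cost without exploring. Put $\hat x(\theta)=\varphi(\max\{m(\theta),\xi(b_0)\})$. Lemma 1 in Appendix A shows that a level $x>x^\dagger(\theta)$ involves hacking exactly when $x\le\hat x(\theta)$.

**Schedules.** A *schedule* is a nonconstant, nondecreasing function $w:\mathbb R\to\mathbb R_+$ of the score such that $g_w(x)=\mathbb E\,w(x+\varepsilon)$ is finite for all $x$. Its best responses are
$$X_w(\theta)=\arg\max_{x\ge x_0}\ \{g_w(x)-K(x,\theta)\}.$$
In an equilibrium, let $Y_k$ be the $k$th highest score among a player's rivals. He faces the bounded, continuous schedule
$$w(s)=R_I+\sum_{k<I}(R_k-R_{k+1})\Pr[Y_k<s].\tag{2}$$
For any bounded schedule, define
$$\theta^*(w)=\min\{\theta\in\Theta:\ \max X_w(\theta)\ge\hat x(\theta)\}.$$
Our starting point is the threshold result of QXY, in a form that covers all equilibria.

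**Proposition 1.** *A symmetric equilibrium exists. For every bounded schedule $w$, and in particular for every player in every equilibrium, types below $\theta^*(w)$ hack and types above it do not. Moreover, $\theta^*(w)<\theta^\dagger$.*

In a symmetric equilibrium, the expected share of players who hack is therefore $F(\theta^*)$. Some results also need costs to grow more slowly than the tail of the noise decays.

**Assumption 3** (Thin tail)**.** *There are $\kappa\in(0,\lambda_\infty)$ and constants $A_\theta$ such that $K(x+L,\theta)\le A_\theta e^{\kappa L}(1+K(x,\theta))$ for all $\theta$, all $x\ge x_0$ and all $L\ge0$.*

For the three families above, it suffices that $\limsup_{\mu\to\infty}C(2\mu,\theta)/C(\mu,\theta)$ be bounded over $\theta$. Indeed, $1+K$ is comparable to $C$, so it then grows by at most a constant times $(\mu'/\mu)^p$ between $\mu$ and $\mu'>\mu$, for some $p$. This factor is polynomial in $L$ when $\varphi(\mu)=\mu$. It is $e^{pL}$ in the exponential case, where $\lambda_\infty=\infty$.

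## 4 Contest Rewards and Incentives

**Definition 1** (Bonus)**.** *The bonus $v=(V,t)$, with $V>0$ and $t\in\mathbb R$, is the schedule $v(s)=V\cdot\mathbf 1[s\ge t]$. Its cost is*
$$P(v)=V\int_\Theta S\big(t-\min X_v(\theta)\big)\,dF(\theta).$$

**Proposition 2.** *Let $w$ be a schedule, and let $x^*\in X_w(\theta_0)$ with $x^*\ge\hat x(\theta_0)$. There is a bonus $v$ such that*

1. *$x^*\in X_v(\theta_0)$;*
2. *$\min X_v(\theta)\le y$ for every type $\theta$ and every $y\in X_w(\theta)$;*
3. *$g_v\le g_w$, with strict inequality everywhere unless $w=v$ almost everywhere.*

For the intuition, start with the bonus whose marginal incentive $g_v'$ is tangent to $g_w'$ at $x^*$. By (1), this incentive is weaker at every other level. Type $\theta_0$ may then prefer to give up and drop to a much lower level. If so, we lower the standard $t$, holding $g_v'(x^*)$ fixed, until he is just indifferent. Incentives become stronger than under $w$ on an interval below $x^*$. But type $\theta_0$ jumps over that interval, so no type needs to choose a level inside it. The proof is in Appendix B.

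## 5 Benchmark Hacking under Optimal Prizes

For $\theta\in[\underline\theta,\theta^\dagger)$, define
$$B(\theta)=\inf\{P(v):\ v=(V,t)\text{ is a bonus and }\theta^*(v)\le\theta\}.\tag{3}$$
This problem does not involve $I$ or any equilibrium. For $\alpha\in(0,1)$, let $\boldsymbol R^{V,\alpha}$ be the prize vector that pays $V$ to each of the top $\lfloor\alpha I\rfloor$ players and nothing to the others. The following is our main result.

**Proposition 3.** *Fix $\theta\in[\underline\theta,\theta^\dagger)$. Then $0<B(\theta)<\infty$, and the following hold.*

1. *(Lower bound.) For every $I$, a prize vector with a symmetric equilibrium in which $\theta^*\le\theta$ satisfies $\sum_kR_k>I\cdot B(\theta)$.*
2. *(Equal prizes attain it.) For every $\beta>B(\theta)$ there are $V$ and $\alpha\in(0,1)$, with $\alpha V<\beta$, such that the thresholds under $\boldsymbol R^{V,\alpha}$ converge as $I\to\infty$ to a limit that is at most $\theta$. This holds for every selection of symmetric equilibria.*
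3. *(Nothing else does.) Under Assumption 3, the infimum in (3) is attained, and part 2 holds with $\alpha V=B(\theta)$. Moreover, suppose that prize vectors $\boldsymbol R^I$ have symmetric equilibria with $\limsup_I\theta_I^*\le\theta$, and that $\frac1I\sum_kR_k^I\to B(\theta)$. Then every subsequence has a further subsequence along which*
$$\frac1I\sum_{k=1}^I\big|R^I_k-R_k^{V,\alpha}\big|\to0,$$
*where $(V,t)$ is a minimizer in (3) and $\alpha=B(\theta)/V$.*

Part 1 applies Proposition 2 to the equilibrium schedule. For part 2, the score needed to finish in the top fraction $\alpha$ becomes deterministic in a large contest, so equal prizes act as a bonus. Part 3 rests on the strict inequality in Proposition 2. The case $\theta=\underline\theta$ gives the cost of eliminating hacking.

The same argument solves the problem of a host with a fixed budget.

**Corollary 1.** *For $\beta>0$, let $\theta^{\min}(\beta)=\inf\{\theta^*(v):v\text{ is a bonus},\ P(v)\le\beta\}$. Every symmetric equilibrium of a contest with $\sum_kR_k\le\beta I$ satisfies*
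$$\theta^{\min}(\beta)\le\theta^*<\theta^\dagger.$$
*For each $\epsilon>0$ and all large $I$, some equal-prize contest within this budget has $\theta^*<\theta^{\min}(\beta)+\epsilon$ in every symmetric equilibrium.*

Equal prizes are also best for a host who targets the fitness of any exploring type.

**Corollary 2.** *Suppose that type $\theta_0$ chooses $x^*\ge\hat x(\theta_0)$ in a symmetric equilibrium of some contest. There are $V$ and $\alpha$, with $\alpha V$ below that contest's average prize, such that each type above $\theta_0$ chooses at least $x^*-o(1)$ in all symmetric equilibria under $\boldsymbol R^{V,\alpha}$ as $I\to\infty$.*

The proofs are in Appendix C.

## 6 Benchmark Hacking under Skewed Prizes

Concentrated prizes approach the upper end of the range in Corollary 1.

**Proposition 4.** *Under Assumption 3, for every $\theta\in[\underline\theta,\theta^\dagger)$ there are $\eta>0$ and $I_0$ with the following property. If $I\ge I_0$, at most $\eta I$ prizes are positive, and $R_1\le e^{\eta I}$, then $\theta^*>\theta$ in every symmetric equilibrium.*

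A target that equal prizes reach with a budget linear in $I$ thus requires an exponential budget under winner-take-all.

QXY write $\boldsymbol R\geqq\boldsymbol R'$ if $R_k-R_{k+1}\ge R'_k-R'_{k+1}$ for all $k$. They state that every type then chooses weakly higher fitness under $\boldsymbol R$, and that fewer types hack. Note that $\boldsymbol R^{V,\alpha}\geqq\boldsymbol R^{V',\alpha}$ whenever $V>V'$.

**Proposition 5.** *Under Assumption 3, there is $\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0)$ and $V'>0$. For every sufficiently large $V$, there is a nondegenerate interval of types who, for all large $I$,*

1. *hack in every symmetric equilibrium under $\boldsymbol R^{V,\alpha}$;*
2. *do not hack, and choose strictly higher fitness, in every symmetric equilibrium under $\boldsymbol R^{V',\alpha}$.*

The argument of QXY shows that a best response rises with the prize gaps when the rivals' strategies are held fixed. In equilibrium, the strong rivals respond as well. They push the winning score out of reach, and weaker players fall back toward the baseline. The proofs are in Appendix D.

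**Example 1.** Let $\mu=\theta a+\log(1+b)$ and $c(e)=e^2/2$. Let types be uniform on $[1/2,1]$, and let performance be exponential. Then $\theta^\dagger=(\sqrt5-1)/2$ and $\mu^2/2\le C(\mu,\theta)\le2\mu^2$. Assumptions 1–3 hold, and so do those of QXY. Proposition 5 therefore gives a counterexample within their model.

## 7 Conclusion

The cost of lowering the hacking threshold is governed by a two-variable problem. In large contests, the cheapest way to lower it is to pay equal prizes to a positive fraction of the field.

Our lower bound holds for every number of players, but we prove the optimality of equal prizes only in the large-contest limit. Our objectives are the share of players who hack and the fitness of a target type. A host who values total exploration, or only the best model, may prefer other prizes. We leave those objectives, and exact optimality in small contests, open.

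## A The Baseline and the Hacking Threshold

**Lemma 1.**

1. *$x^\dagger(\theta)\ge x_0$, with equality for $\theta\le\theta^\dagger$. The function $\hat x$ is continuous, strictly decreasing on $[\underline\theta,\theta^\dagger]$, and equal to $x_0$ on $[\theta^\dagger,\bar\theta]$.*
2. *$K$ is continuous, nonnegative and continuously differentiable in $x$, and $K\to\infty$ as $x\to\infty$, uniformly in $\theta$. The derivative $K_x$ is negative below $x^\dagger(\theta)$, zero there, and strictly increasing above.*
3. *If $\theta>\theta'$, then $K_x(x,\theta)\le K_x(x,\theta')$, strictly when $x>\hat x(\theta)$.*
4. *A level $x>x^\dagger(\theta)$, produced at least cost, involves hacking if and only if $x\le\hat x(\theta)$.*

*Proof.* Let $M(e,\theta)$ be the largest fitness attainable with total effort $e$. It is continuous, and it is concave, strictly increasing and unbounded in $e$. The maximizing allocation $(a,b)$ is unique because $\xi$ is strictly concave. Each positive effort has marginal product $p=\max\{\nu_a(a,\theta),\xi'(b)\}$, and $M_e=p$. Writing $e(\mu,\theta)$ for the inverse of $M$, we get
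$$C_\mu(\mu,\theta)=c'(e(\mu,\theta))/p.$$
This is continuous and strictly increasing in $\mu$. It tends to infinity uniformly in $\theta$, because $p$ is bounded. Since $K_x=(C_\mu-1)/\varphi'(\mu)$ and $\varphi$ is concave, part 2 follows.

The allocation $(0,b)$ with $b>0$ is efficient exactly when $\nu_a(0,\theta)\le\xi'(b)$. So $m(\theta)=\xi(b)$, where $b$ solves $\xi'(b)=\nu_a(0,\theta)$, and $m(\theta)=0$ if there is no solution. This gives the claims about $\hat x$.

For part 3, fix $\mu$ and use primes for the allocation of type $\theta'$. Suppose $p<p'$. If $a'>0$, then $\nu_a(a',\theta)>p'>\nu_a(a,\theta)$, so $a>a'$. If $b'>0$, then $\xi'(b')=p'>\xi'(b)$, so $b>b'$. Type $\theta$ would then produce more than $\mu$. Hence $p\ge p'$.

Also $e(\mu,\theta)\le e(\mu,\theta')$. Equality requires that $a'=0$ and that $(0,b')$ be efficient for $\theta$, so that $\mu\le m(\theta)$. This proves part 3.

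For $\theta\le\theta^\dagger$, the allocation $(0,b_0)$ satisfies the optimality conditions of the concave baseline problem. By part 3, $x^\dagger$ is nondecreasing. This completes part 1.

For part 4, let $\mu>\mu^\dagger(\theta)$. If $\mu\le m(\theta)$, then $a=a^\dagger=0$ and $b>b^\dagger$, which is hacking. If $\mu>m(\theta)$, hacking would mean $0<a\le a^\dagger$ and $b>b^\dagger$. Then
$$\nu_a(a,\theta)=\xi'(b)<\xi'(b^\dagger)\le\nu_a(a^\dagger,\theta),$$
which contradicts concavity. □

A *response* to $w$ is a joint law $\pi$ of $(\theta,x)$ with type marginal $F$ under which $x\in X_w(\theta)$ almost surely.

**Lemma 2.** *Let $w$ be a schedule. Then $g_w(-\infty)=w(-\infty)$, and $g_w$ is continuously differentiable with*
$$g_w'(x)=\int h(s-x)\,dw(s)>0.$$

1. *If $x\in X_w(\theta)$, then $x>x^\dagger(\theta)$, $g_w'(x)=K_x(x,\theta)$ and $K(x,\theta)\le g_w(x)$.*
2. *If $x\in X_w(\theta')$, $x\ge\hat x(\theta')$ and $\theta>\theta'$, then $x>\hat x(\theta)$, and every element of $X_w(\theta)$ is at least $x$.*
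3. *If $w$ is bounded, then $X_w$ has nonempty values and a compact graph, and $\min X_w$ is nondecreasing.*
4. *If $g_{w_n}\to g_w$ pointwise, the convergence is locally uniform. If also $x_n\in X_{w_n}(\theta_n)$ and $(\theta_n,x_n)\to(\theta,x)$, then $x\in X_w(\theta)$. Weak limits of responses to $w_n$ are responses to $w$. These claims hold for a constant limit $w$ as well.*

*Proof.* By Tonelli's theorem, $g_w(x)=w(-\infty)+\int S(s-x)\,dw(s)$. The density $h$ is continuous, bounded and eventually decreasing, so $h(z)\le\text{const}\cdot S(z-1)$. Dominated convergence gives the opening claims.

For part 1, the objective has a positive derivative on $[x_0,x^\dagger(\theta)]$ and is nonnegative at $x^\dagger(\theta)$.

For part 2, Lemma 1(1) and $x>x_0$ give $x>\hat x(\theta)$. Type $\theta'$ weakly prefers $x$ to each lower level. By Lemma 1(3), type $\theta$ strictly prefers it.

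For part 3, choices can be confined to the compact set where $K\le\sup w$. A type strictly prefers his least best response to all lower levels. By Lemma 1(3), so does every higher type.

For part 4, monotone functions that converge pointwise to a continuous function converge locally uniformly. We can therefore pass to the limit in each optimality inequality. Finally, each point in the support of a weak limit is a limit of points in the supports of the approximating laws. □

*Proof of Proposition 1.* Existence is the standard argument of Milgrom and Weber (1985). Undominated levels lie in a compact interval. The laws of $(\theta,x)$ on the resulting rectangle with type marginal $F$ form a compact convex set. Map each such law, used by all rivals, to the set of responses to (2). This correspondence has nonempty convex values, and it has a closed graph by Lemma 2(4). The Kakutani–Fan–Glicksberg theorem gives a fixed point.

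The set defining $\theta^*(w)$ is closed by Lemma 2(3). It contains a neighborhood of $\theta^\dagger$, because $\min X_w(\theta)\ge\min X_w(\underline\theta)>x_0=\hat x(\theta^\dagger)$. Below $\theta^*(w)$, all best responses are smaller than $\hat x(\theta)$. Above it, all are larger, by Lemma 2(2). Now apply Lemma 1(4). □

## B Contest Rewards and Incentives

*Proof of Proposition 2.* If $dw$ is a point mass, take the bonus that equals $w-w(-\infty)$ almost everywhere. Assume from now on that it is not, and write $g=g_w$.

**Step 1. An equivalent standard for each level.** For real $x\ne x^*$, put
$$r_x(s)=\frac{h(s-x)}{h(s-x^*)},\qquad \rho(ds)=\frac{h(s-x^*)\,dw(s)}{g'(x^*)}.$$
Then $\rho$ is a nondegenerate probability measure. By strict log-concavity, $r_x$ is strictly increasing if $x>x^*$ and strictly decreasing if $x<x^*$. So there is a unique real number $\tau(x)$ with
$$r_x(\tau(x))=\int r_x\,d\rho=\frac{g'(x)}{g'(x^*)}.$$
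We claim that
$$\tau(x)<\tau(y)\qquad\text{whenever } x<x^*,\ x<y,\ y\ne x^*.\tag{4}$$

Apply (1) to the points $x,y,x^*$ in increasing order, and divide row $i$ by $h(s_i-x^*)$.

- If $y>x^*$, the columns are $(r_x,1,r_y)$. Permute them cyclically.
- If $y<x^*$, the columns are $(r_x,r_y,1)$. Reverse both the rows and the columns.

In either case $\det[1,r_y,r_x]>0$, with $r_y$ increasing down the rows. This says that $r_x=\Psi\circ r_y$ for a strictly convex function $\Psi$. Jensen's inequality gives
$$r_x(\tau(x))>\Psi\big(r_y(\tau(y))\big)=r_x(\tau(y)).$$
Since $r_x$ is decreasing, (4) follows. In particular, $\bar t=\sup_{x<x^*}\tau(x)$ is finite, and $\bar t\le\tau(y)$ for all $y>x^*$.

**Step 2. Choosing the bonus.** For $t\le\bar t$, let $v_t$ be the bonus with standard $t$ and size $g'(x^*)/h(t-x^*)$. Put $d_t=g_{v_t}-g$. Then
$$d_t'(x)=g'(x^*)\big[r_x(t)-r_x(\tau(x))\big].$$
Thus $d_t'\le0$ above $x^*$. Below $x^*$, the derivative $d_t'(x)$ has the sign of $\tau(x)-t$.

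Type $\theta_0$'s payoff under $v_t$ is his payoff under $w$ plus $d_t$. So he never gains by moving up from $x^*$. For $t=\tau(x_0)$, the function $d_t$ is nondecreasing on $[x_0,x^*]$, so he does not gain by moving down either.

The set of $t\in[\tau(x_0),\bar t]$ with $x^*\in X_{v_t}(\theta_0)$ is therefore nonempty, and it is closed. Let $t$ be its largest element, and put $v=v_t$ and $d=d_t$. Part 1 holds by construction.

Let $z=\sup\{x<x^*:\tau(x)\le t\}\in[x_0,x^*]$. By (4),
$$d\text{ is strictly decreasing on }(-\infty,z],\text{ nondecreasing on }[z,x^*],\text{ and nonincreasing on }[x^*,\infty).\tag{5}$$

**Step 3. Some $x'\in X_v(\theta_0)$ satisfies $x'\le z$.** If $z=x^*$, take $x'=x^*$. Otherwise $t<\tau(y)\le\bar t$ for all $y\in(z,x^*)$. Take $t_n\downarrow t$ with $t<t_n\le\bar t$. By the maximality of $t$, some $x_n\in[x_0,x^*)$ is strictly better than $x^*$ for type $\theta_0$ under $v_{t_n}$.

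Fix $y\in(z,x^*)$. Once $t_n\le\tau(y)$, the function $d_{t_n}$ is nondecreasing on $[y,x^*]$. No level in that interval then beats $x^*$, so $x_n<y$. Hence any limit point $x'$ of $(x_n)$ is at most $z$. By continuity, $x'$ is at least as good as $x^*$ under $v$.

**Step 4. Payments.** Since $d(-\infty)=-w(-\infty)\le0$, (5) gives $d<0$ on $(-\infty,z]$. For type $\theta_0$, the level $x^*$ is optimal under $w$ and $x'$ is optimal under $v$. Adding the two optimality inequalities gives $d(x^*)\le d(x')<0$. By (5), $d\le d(x^*)$ on $[z,\infty)$. This proves part 3.

**Step 5. Choices.** Let $y\in X_w(\theta)$ and $x=\min X_v(\theta)$, and suppose $y<x$. Type $\theta$ weakly prefers $y$ under $w$ and strictly prefers $x$ under $v$. Hence $d(x)>d(y)$.

If $\theta\le\theta_0$, then $x\le x'\le z$ by Lemma 2(3). If $\theta>\theta_0$, then $y\ge x^*$ by Lemma 2(2). In both cases $d$ is nonincreasing on $[y,x]$, a contradiction. This proves part 2. □

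## C Benchmark Hacking under Optimal Prizes

For a law $\pi$ of $(\theta,x)$, let $Q_\pi(s)=\int S(s-x)\,d\pi$ be the probability of scoring above $s$. It is continuous and strictly decreasing from $1$ to $0$. A symmetric equilibrium with law $\pi$ and schedule $w$ satisfies
$$w(s)=\mathbb E\,R_{1+N},\quad N\sim\mathrm{Bin}(I-1,Q_\pi(s)),\qquad\text{and}\qquad\int g_w\,d\pi=\frac1I\sum_kR_k.\tag{6}$$

**Lemma 3.** *Fix $V>0$ and $\alpha\in(0,1)$. There is exactly one $t$ such that the bonus $v=(V,t)$ has a response $\pi$ with $Q_\pi(t)=\alpha$. For any symmetric equilibria under $\boldsymbol R^{V,\alpha}$, with schedules $w_I$, we have $g_{w_I}\to g_v$ and $\theta^*(w_I)\to\theta^*(v)$.*

*Proof.* **Uniqueness.** Let $t'=t+\Delta$ with $\Delta>0$. Let $x$ and $x'$ be best responses of the same type to $(V,t)$ and $(V,t')$, and suppress the type. Suppose $x'\ge x+\Delta$. Compare $x$ with $x'-\Delta$ under the first bonus, and $x'$ with $x+\Delta$ under the second. Adding the inequalities gives
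$$K(x')-K(x'-\Delta)\le K(x+\Delta)-K(x).$$
Strict convexity of $K$ above $x^\dagger$ forces $x'=x+\Delta$. The first-order conditions then give $K_x(x)=K_x(x+\Delta)$, which is impossible.

So $x'-t'<x-t$. Every type passes the higher standard with strictly smaller probability, and the two pass rates cannot both be $\alpha$.

**Existence and convergence.** The equilibrium laws $\pi_I$ are supported on the compact set $\{K\le V\}$. Take any weakly convergent subsequence, with limit $\pi$, and let $t$ solve $Q_\pi(t)=\alpha$. By (6) and Chebyshev's inequality, $w_I(s)\to V\cdot\mathbf 1[s\ge t]$ for $s\ne t$. Hence $g_{w_I}\to g_v$, and $\pi$ is a response to $v$ by Lemma 2(4). By uniqueness, $t$ does not depend on the subsequence.

By Lemma 2(4), every limit point $\theta'$ of $\theta^*(w_I)$ has a best response to $v$ that is at least $\hat x(\theta')$. So $\theta'\ge\theta^*(v)$. Conversely, if $\theta>\theta^*(v)$, all elements of $X_v(\theta)$ exceed $\hat x(\theta)$. The same is then true of $X_{w_I}(\theta)$ for large $I$, so $\theta^*(w_I)\le\theta$. □

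**Lemma 4.** *Suppose Assumption 3 holds. Let $w_n$ be bounded schedules with responses $\pi_n$, such that $\limsup_n\theta^*(w_n)\le\theta<\theta^\dagger$ and $\int g_{w_n}\,d\pi_n\to B(\theta)$. Then there are a minimizer $v=(V,t)$ in (3) and a subsequence along which $w_n(s)\to v(s)$ for $s\ne t$, and $\pi_n$ converges weakly to a law $\pi$ with $Q_\pi(t)=B(\theta)/V$.*

*Proof.* Put $g_n=g_{w_n}$, $\theta_n=\theta^*(w_n)$ and $x_n=\max X_{w_n}(\theta_n)$. By Lemma 2(2),
$$(1-F(\theta^\dagger))\,g_n(x_n)\le\int g_n\,d\pi_n,$$
so $g_n(x_n)$ is bounded. By Lemma 2(1), $K(x_n,\theta_n)$ and $\int K\,d\pi_n$ are bounded too. Thus $(x_n)$ is bounded and $(\pi_n)$ is tight. Pass to a subsequence along which $\theta_n\to\theta_0\le\theta$, $x_n\to x^*\ge\hat x(\theta_0)$ and $\pi_n\to\pi$.

For $x\ge x_0$, optimality of $x_n$ gives $g_n(x)\le g_n(x_n)+K(x,\theta_n)$. Since $\theta_n<\theta^\dagger$, Lemma 1 and Assumption 3 give
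$$K(x,\theta_n)\le K(x,\underline\theta)\le A_{\underline\theta}\,e^{\kappa(x-x_0)}.$$
Also $S(0)\,w_n(s)\le g_n(s)$. Therefore $w_n(s)\le A(1+e^{\kappa s})$ for all $n$ and $s$, with a single constant $A$.

By Helly's selection theorem, a further subsequence converges pointwise to a nondecreasing function $w$. Since $\kappa<\lambda_\infty$, we have $\mathbb E\,e^{\kappa\varepsilon}<\infty$. Dominated convergence gives $g_n\to g_w<\infty$.

By Lemma 2(4), $x^*\in X_w(\theta_0)$ and $\pi$ is a response to $w$. As $x^*>x_0=x^\dagger(\theta_0)$, the function $w$ is not constant. Truncating levels at a bound, passing to the limit, and then letting the bound grow gives $\int g_w\,d\pi\le B(\theta)$.

Apply Proposition 2 to $(w,\theta_0,x^*)$. The resulting bonus has $\theta^*(v)\le\theta$, so
$$B(\theta)\le P(v)\le\int g_v\,d\pi\le\int g_w\,d\pi\le B(\theta).$$
All of these are equalities. Thus $v$ is a minimizer and $VQ_\pi(t)=B(\theta)$. By Proposition 2(3), $w=v$ almost everywhere. By monotonicity, $w=v$ at every $s\ne t$. □

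*Proof of Proposition 3.* For fixed $t$ and large $V$, we have $Vh(t-x)>K_x(x,\theta)$ on $[x_0,\hat x(\theta)]$. Such a bonus is feasible in (3), so $B(\theta)<\infty$. By Lemma 2(1) and (2), every feasible bonus costs at least $(1-F(\theta))K(\hat x(\theta),\theta)>0$.

**Part 1.** Let $w$ and $\pi$ be the equilibrium schedule and law. Apply Proposition 2 with $\theta_0=\theta^*(w)$ and $x^*=\max X_w(\theta_0)$. Since $w$ is continuous, it does not equal a bonus almost everywhere. Hence
$$\theta^*(v)\le\theta^*(w)\qquad\text{and}\qquad P(v)\le\int g_v\,d\pi<\int g_w\,d\pi=\frac1I\sum_kR_k.\tag{7}$$
Since $v$ is feasible in (3), $B(\theta)\le P(v)$.

**Part 2.** Take a feasible bonus $v=(V,t)$ with $P(v)<\beta$, and put $\alpha=P(v)/V\in(0,1)$. The response in which each type chooses $\min X_v$ has pass rate $\alpha$. By Lemma 3, the equilibrium thresholds converge to $\theta^*(v)\le\theta$.

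**Part 3.** Apply Lemma 4 to a minimizing sequence of bonuses, each with its least response. This gives a minimizer, which we may use in part 2.

Next apply Lemma 4 to the equilibria of $\boldsymbol R^I$ along the given subsequence. We obtain $v=(V,t)$ and $\pi$ with $Q_\pi(t)=\alpha$, where $\alpha=B(\theta)/V$. Fix $u\in(0,1)$ and $s\ne t$.

If $Q_\pi(s)<u$, then in (6) the rank $1+N$ is at most $\lceil uI\rceil$ with probability tending to one. So $\limsup R^I_{\lceil uI\rceil}\le v(s)$.

If $Q_\pi(s)>u$, the rank is below $\lceil uI\rceil$ with exponentially small probability, by Hoeffding's inequality. Since $R_1^I=O(I)$, we get $\liminf R^I_{\lceil uI\rceil}\ge v(s)$.

Choosing $s$ on either side of $Q_\pi^{-1}(u)$ shows that $R^I_{\lceil uI\rceil}\to V\cdot\mathbf 1[u<\alpha]$ for $u\ne\alpha$. These functions of $u$ are nonnegative, and their integrals converge to $B(\theta)=\alpha V$. By Scheffé's lemma they converge in $L^1(0,1)$. Rounding $\alpha I$ changes the distance by at most $V/I$. □

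*Proof of Corollaries 1 and 2.* The bounds in Corollary 1 follow from (7) and Proposition 1. For its last claim, take a bonus with $P(v)\le\beta$ and $\theta^*(v)<\theta^{\min}(\beta)+\epsilon$. Apply Lemma 3 with $\alpha=P(v)/V$.

For Corollary 2, apply Proposition 2 at $(\theta_0,x^*)$ and put $\alpha=P(v)/V$. The cost comparison is as in (7). By Lemma 2(2), all best responses to $v$ of types above $\theta_0$ are at least $x^*$. Lemmas 3 and 2(4) finish the proof. □

## D Benchmark Hacking under Skewed Prizes

Both proofs use the fact that a player who works noticeably more than in the baseline must be within a bounded distance of a substantial reward.

**Lemma 5.** *Under Assumption 3, for each $\theta$ and $\delta>0$ there is $Z=Z(\theta,\delta)$ with the following property. If $w$ is a schedule, $x\in X_w(\theta)$ and $K(x,\theta)\ge\delta$, then $w(x+Z)\ge\delta/2$.*

*Proof.* Fix $\kappa'\in(\kappa,\lambda_\infty)$. Choose $L>0$, and then $Z$, so that
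$$A_\theta e^{\kappa L}(1+1/\delta)\le\tfrac12\big(e^{\kappa'L}-1\big)\qquad\text{and}\qquad\lambda(Z-L)\ge\kappa'.$$
Let $\tilde w=(w-w(x+Z))_+$ and $\tilde g(y)=\int S(s-y)\,d\tilde w(s)$. Then $g_w-\tilde g$ is nondecreasing and at most $w(x+Z)$.

The measure $d\tilde w$ is supported on $s\ge x+Z$, where $S(s-x-L)\ge e^{\kappa'L}S(s-x)$. Using the optimality of $x$ and Assumption 3, we get
$$\big(e^{\kappa'L}-1\big)\tilde g(x)\le g_w(x+L)-g_w(x)\le K(x+L,\theta)\le\tfrac12\big(e^{\kappa'L}-1\big)K(x,\theta).$$
Therefore $K(x,\theta)\le g_w(x)\le w(x+Z)+\frac12K(x,\theta)$, which proves the claim. □

*Proof of Proposition 4.* Put
$$\delta=K(\hat x(\theta),\theta)>0,\qquad Z=Z(\theta,\delta),\qquad p=(1-F(\theta))S(Z),\qquad\eta=p^2/4.$$
Suppose $\theta^*\le\theta$. Then type $\theta$ has a best response $x\ge\hat x(\theta)$, and Lemma 5 gives $w(x+Z)\ge\delta/2$.

All higher types choose at least $x$, so each rival scores above $x+Z$ with probability at least $p$. A player with score $x+Z$ is paid only if fewer than $\eta I\le p(I-1)/2$ rivals do so. By (6) and Hoeffding's inequality,
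$$w(x+Z)\le\exp\big(p^2I/4-p^2(I-1)/2\big).$$
For large $I$ this is less than $\delta/2$, a contradiction. □

*Proof of Proposition 5.* Put $Z=Z(\theta^\dagger,1)$ and $\alpha_0=(1-F(\theta^\dagger))S(Z)$. Fix $\alpha<\alpha_0$, and let $v_V=(V,t_V)$ be the bonus given by Lemma 3. We show that $\theta^*(v_V)\to\theta^\dagger$ as $V\to\infty$.

Let $y_V\in X_{v_V}(\theta^\dagger)$, and suppose $K(y_V,\theta^\dagger)\ge1$. Lemma 5 then gives $t_V\le y_V+Z$. All types above $\theta^\dagger$ choose at least $y_V$, so they pass with probability at least $S(Z)$. The pass rate would be at least $\alpha_0$, which is false. Hence $y_V\le\bar y$ for a constant $\bar y$ independent of $V$.

Since $\alpha\ge S(t_V-x_0)$, the standard $t_V$ is bounded below. The right side of the first-order condition $Vh(t_V-y_V)=K_x(y_V,\theta^\dagger)$ is bounded. As $h$ is positive and continuous, $t_V\to\infty$.

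Now fix $\theta<\theta^\dagger$, and put $\delta=K(\hat x(\theta),\theta)$. If $\theta^*(v_V)\le\theta$, then type $\theta$ has a best response $x\ge\hat x(\theta)$, and $x\le y_V\le\bar y$ by Lemma 2(2). Lemma 5 gives $t_V\le\bar y+Z(\theta,\delta)$, which fails for large $V$. So $\theta^*(v_V)\to\theta^\dagger$.

By Proposition 1, $\theta^*(v_{V'})<\theta^\dagger$. For large $V$ we can therefore choose a nondegenerate closed interval $J$ inside $(\theta^*(v_{V'}),\theta^*(v_V))$. By Lemma 3, for all large $I$, every symmetric equilibrium under $\boldsymbol R^{V',\alpha}$ has its threshold below $J$, and every one under $\boldsymbol R^{V,\alpha}$ has its threshold above $J$. A type $\theta\in J$ chooses a level above $\hat x(\theta)$ in the first contest and below $\hat x(\theta)$ in the second. □
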